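# Taylor Series of Optimal Regulators for Accessible Polynomial Systems with Additive Control Converge Globally Only If They Terminate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines when Al'brekht's series for an optimal feedback converges on the whole state space. The problems considered have polynomial drift and state cost, a constant input matrix, a quadratic input cost, and a stabilizable and detectable linearization. They satisfy the accessibility rank condition at the origin, which holds whenever the linearization is controllable. In every dimension, exactly one of two things happens. Either the series terminates, at an order bounded in terms of the dimension and the degrees of the data, or its radius of convergence is finite in almost every direction. In the second case, every truncation of sufficiently high order has a closed-loop cost exponentially large in the order, from most initial states in any sufficiently large ball. One nonzero Taylor coefficient, above an explicit degree in the actuated states, certifies the second case. An example shows that the rank condition cannot be dropped. Finally, for entire data with tanh input saturation, the region of convergence of the value function is shown to lie in an explicit slab determined by the linear gain.

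## 1 Introduction

The optimal feedback of an infinite horizon problem is obtained from the Hamilton-Jacobi-Bellman (HJB) equation, which can rarely be solved in closed form. Al'brekht (1961) and Lukes (1969) showed that its Taylor series at an equilibrium follows from one Riccati equation and a sequence of linear equations, and that the series converges nearby. The recursion was developed for systems with additive control by Yoshida and Loparo (1989), Almubarak et al. (2019), and Borggaard and Zietsman (2021). Combined with model reduction, it now reaches very large state dimensions (Corbin and Kramer, 2026).

Sadegh and Almubarak (2020) pushed the order instead of the dimension. They computed up to several hundred orders and used the coefficients to estimate the region of convergence (ROC) direction by direction. Outside that region, some of their high order regulators performed well and many failed. Related limitations are reported by Corbin and Kramer (2024), and they motivated the patchy method of Navasca and Krener (2007). These observations leave two questions open. For which problems is the ROC the whole state space? When it is not, can a good choice of truncation orders still recover the optimal performance globally? For one state, a closed form solution is available to locate the singularities (Elias et al., 2026). We know of no general answer for two or more states.

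A separate literature studies entire solutions of first order partial differential equations. Every entire solution of the eikonal equation in $\mathbb C^2$ is affine (Khavinson, 1995), and related equations are treated by Li (2007) and Chang and Li (2012). This rigidity fails in $\mathbb C^3$, where $z_1+F(z_2+iz_3)$ is a solution for every entire $F$; Han and Liu (2027) give the classification. These results concern special equations. The HJB equation has an arbitrary polynomial drift, and its quadratic part is degenerate when there are fewer inputs than states.

In this paper, we answer both questions for polynomial problems with a constant input matrix and a quadratic input cost, under stabilizability, detectability and the accessibility rank condition. The series converges globally only if it terminates, and it then terminates by an order that depends only on the dimension and the degrees of the data (Theorem 4.1). Otherwise, for some $\kappa>0$ and all large $N$ and $r$, the regulator of order $N$ costs at least $r^{\kappa N}$ on all but a fraction $r^{-\kappa}$ of the ball of radius $r$ (Theorem 4.2). Thus no sequence of orders tending to infinity avoids the obstruction.

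The proof has two parts. A growth estimate shows that global convergence forces the value function to be a polynomial in the directly actuated states. An algebraic argument then shows that any stabilizing solution with this property has an algebraic gradient.

Section 2 states the problem, and Section 3 develops the two parts of the proof. Section 4 gives the main theorems, followed by two complementary results that allow a state-dependent input matrix or saturation. Section 5 contains three examples and Section 6 concludes. The lemmas and propositions are proved in Appendices A-E.

## 2 Optimal Control Problem Statement

Consider the system and cost functional

$$\dot x=f(x)+Bu,\qquad J=\int_0^\infty \Big(Q(x)+\tfrac12u^TR_1u\Big)dt, \tag{1}$$

where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $F_1=\frac{\partial f}{\partial x}(0)$ and $Q_1=\frac{\partial^2Q}{\partial x^2}(0)$. We use the following assumptions.

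**A₁** $f$ and $Q$ are real polynomials, $f(0)=0$, $B$ is a constant matrix of rank $m$, and $(F_1,B)$ is stabilizable.

**A₂** $Q\ge0$, $Q(0)=0$, $R_1>0$, and $(F_1,Q_1)$ is detectable.

**A₃** The vector field $f$, the columns of $B$, and their iterated Lie brackets span $\mathbb R^n$ at the origin.

**Remark.** A₃ is the accessibility rank condition. It holds if $(F_1,B)$ is controllable, because the $k$-fold brackets of $f$ with the columns of $B$ equal the columns of $\pm F_1^kB$ at the origin.

After linear changes of the input and the state, we may take $R_1=I$ and write the system as

$$\dot y=f^y(y,s),\qquad \dot s=f^s(y,s)+u,\qquad x=(y,s)\in\mathbb R^{n-m}\times\mathbb R^m.$$

We call $s$ the *actuated states*. Fix an integer $d\ge1$ such that, as polynomials in $s$, $f$ has degree at most $d$ and $Q$ has degree at most $2d+2$. With subscripts denoting gradients, the HJB equation is

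$$\mathcal H[V]:=V_y^Tf^y+V_s^Tf^s-\tfrac12V_s^TV_s+Q=0. \tag{2}$$

For complex vectors, $v^Tv$ is bilinear and $|v|$ is the Hermitian norm. Along any real trajectory, a real function $W$ satisfies

$$\frac{d}{dt}W=\mathcal H[W]+\tfrac12|W_s+u|^2-\tfrac12|u|^2-Q. \tag{3}$$

### 2.1 The Series Solution and Its Truncations

Under A₁-A₂, let $P_1$ be the stabilizing solution of the algebraic Riccati equation, so that $F_c=F_1-BB^TP_1$ is Hurwitz. Equation (2) has a solution $V^*=\frac12x^TP_1x+O(|x|^3)$ that is analytic near the origin, and $u^*=-V_s^*$ is the locally optimal feedback (Lukes, 1969; see also Corbin and Kramer, 2026, Theorem 1).

Write $h^{[k]}$ for the homogeneous part of degree $k$ of a series $h$. On homogeneous polynomials of degree $k\ge1$, define

$$\mathcal L_kh=h_x^TF_cx.$$

The eigenvalues of $\mathcal L_k$ are sums of $k$ eigenvalues of $F_c$, so $\mathcal L_k$ is invertible. For $k\geq 3$, the terms of degree $k$ in (2) express $\mathcal L_kV^{*[k]}$ polynomially in the data and the lower order coefficients. This is Al'brekht's recursion.

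The regulator of order $N$ is $u_N=\sum_{k\le N}u^{[k]}$, where $u^{[k]}=(u^*)^{[k]}$. Its closed-loop cost from $x$ is denoted by $J_N(x)$, with $J_N(x)=\infty$ if the trajectory escapes in finite time. The series *terminates* if $u^*=u_N$ for some $N$. The radius of convergence along a real unit vector $\upsilon$ is

$$r_\upsilon=\Big(\limsup_{k\to\infty}|u^{[k]}(\upsilon)|^{1/k}\Big)^{-1}.$$

The same formula with $V_x^*$ in place of $u^*$ gives the radius $r_\upsilon^*\le r_\upsilon$ of Sadegh and Almubarak (2020). We set $\mathrm{ROC}(V^*)=\{r\upsilon:0\le r<r^*_\upsilon\}$.

## 3 Structure of a Globally Convergent Solution

### 3.1 Polynomial Inequalities and Gaps in the Series

Let $\mathbb B_r$ be the closed real ball of radius $r$ about the origin, and let $\|p\|=\max_{\mathbb B_1}|p|$. We use the following classical inequalities for a vector valued polynomial $p$ of degree at most $k$. In 2)-5), $p$ has real coefficients and $M=\max_{\mathbb B_r}|p|$.

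1) (Bernstein) If $|p|\le1$ on the complex ball $|z|\le\rho$, then $|p(z)|\le(|z|/\rho)^k$ for $|z|\geq\rho$.
2) If $p$ is homogeneous of degree $k$, then $|p(z)|\le2^k\|p\||z|^k$ on $\mathbb C^n$.
3) (Bernstein) $\|p^{[j]}\|r^j\le3^kM$ for every $j$.
4) (Markov, Kellogg) The Jacobian of $p$ has norm at most $k^2M/r$ on $\mathbb B_r$.
5) (Remez; Brudnyi and Ganzburg, 1973) If $E\subset\mathbb B_r$ has positive measure, then $M\le(4n\operatorname{vol}\mathbb B_r/\operatorname{vol}E)^k\sup_E|p|$.

To treat every truncation order, we work with a property weaker than global convergence. It is the presence of gaps in the sense of Ostrowski.

**(G)** There are integers $k_j\to\infty$ and $N_j$ with $N_j/k_j\to\infty$, and numbers $\delta_j\to0$, such that $\|u^{[k]}\|\le\delta_j^k$ for $k_j<k\le N_j$.

**Proposition 3.1.** *Suppose that A₁-A₂ hold.*

*i) If (G) holds, there is a complex ball $U$ about the origin such that $\epsilon_j=\sup_U|u^*-u_{k_j}|$ satisfies $\epsilon_jL^{k_j}\to0$ for every $L>0$.*

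*ii) If (G) fails, there is $\theta\in(0,1)$ such that, for every large $N$, some $k\in(\theta N,N]$ satisfies $\|u^{[k]}\|\ge\theta^k$.*

### 3.2 Polynomial Dependence on the Actuated States

Fix $0<\rho\le1/3$. For $r\ge1$, an *$r$-approximate solution* is a function $W$ that is holomorphic on $\{|y|<3\rho\}\times\mathbb C^m$, is real at real points, and satisfies, for all complex $|y|<3\rho$,

$$|W|\le1\ \text{ if }|s|<3\rho,\qquad |\mathcal H[W]|\le1\ \text{ if }|s|\le2r.$$

In this subsection and Appendix B, constants $C$ may depend on the data and on $\rho$, but not on $W$ or $r$.

The first lemma bounds $W$ at real points by steering the actuated states quickly to zero.

**Lemma 3.2.** *Every $r$-approximate solution satisfies $|W(y,s)|\le Cr^{d+2}$ at real points with $|y|\le2\rho$ and $|s|\le2r$.*

At complex points, $W_s^TW_s$ can vanish while $W_s$ is large, so (2) gives no pointwise bound on $W_s$. We overcome this with the real norm

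$$\nu(s)=|\operatorname{Re}s|+2|\operatorname{Im}s|,\qquad |s|\le\nu(s)\le3|s|.$$

Its level sets are noncharacteristic away from the real points. The use of such surfaces is familiar from linear equations (Zerner, 1971).

**Lemma 3.3.** *Let $w$ be entire on $\mathbb C^m$, and let $\Omega=\{\nu\le r\}$. If $|w_s^Tw_s|\le\beta|w_s|+\gamma$ on $\Omega$, with $\beta,\gamma\ge0$, then*

$$\max_\Omega|w|\le\max_{\Omega\cap\mathbb R^m}|w|+r(\beta+\sqrt\gamma).$$

To apply this lemma for fixed real $y$, we must control $W_y$. For $1\le t\le2$, put

$$D_t=\{(y,s):y\text{ real},\ |y|\le t\rho,\ \nu(s)\le tr\},\qquad \mu(t)=1+\max_{D_t}|W|.$$

Although $D_t$ contains only real $y$, an estimate of Cauchy type holds. Its proof follows the method of the separate analyticity theorems of Bernstein and Siciak (see Siciak, 1969).

**Lemma 3.4.** *If $W$ is an $r$-approximate solution and $1\le t<t+\eta\le2$, then $|W_y|\le Cr\eta^{-9}\mu(t+\eta)$ on $D_t$.*

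The next theorem combines these estimates. It does not require A₃.

**Theorem 3.5.** *If A₁, A₂ and (G) hold, then $V^*$ is a polynomial in $s$ of degree at most $d+2$, with coefficients analytic in $y$ near the origin.*

*Proof.* Let $W$ be an $r$-approximate solution, and let $1\le t<t+\eta\le2$. By the definition of $\mathcal H$ and Lemma 3.4, on $D_t$ we have

$$|W_s^TW_s|\le Cr^d|W_s|+Cr^{2d+2}\eta^{-10}\mu(t+\eta).$$

Apply Lemma 3.3 on $\{\nu\le tr\}$ for each real $y$, and use Lemma 3.2 at the real points. This gives

$$\mu(t)\le Cr^{d+2}\eta^{-5}\mu(t+\eta)^{1/2}.$$

Iterating along $t_i=2-2^{-i}$, we obtain for every $l\ge1$

$$\ln\mu(1)\le\sum_{i=0}^{l-1}2^{-i}\Big(\ln(Cr^{d+2})+5(i+1)\ln2\Big)+2^{-l}\ln\mu(2).$$

Since $\mu(2)$ is finite, letting $l\to\infty$ yields

$$|W(y,s)|\le Cr^{2d+4}\quad\text{for real }|y|\le\rho\text{ and complex }|s|\le r/3. \tag{4}$$

Now take $U$ and $\epsilon_j$ from Proposition 3.1. Choose $\rho$ so that $U'=\{|y|<4\rho,\ |s|<4\rho\}$ lies in $U$ and $|V^*|\le1/2$ on $U'$. Define

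$$W_j(y,s)=V^*(y,0)-\int_0^1s^Tu_{k_j}(y,\tau s)\,d\tau.$$

The same formula with $u^*$ in place of $u_{k_j}$ gives $V^*$. Hence $|W_j-V^*|\le4\rho\epsilon_j$ on $U'$. By Cauchy's estimates, $|\mathcal H[W_j]|\le C\epsilon_j$ for $|y|,|s|<3\rho$ and large $j$.

The function $\mathcal H[W_j]$ is a polynomial in $s$ of degree at most $2k_j+2d+2$. For fixed $r$, inequality 1) therefore gives

$$\sup_{|y|<3\rho,\ |s|\le2r}|\mathcal H[W_j]|\le C\epsilon_j(2r/\rho)^{2k_j+2d+2}\longrightarrow0.$$

Thus $W_j$ is an $r$-approximate solution for all large $j$. From (4) and Cauchy's estimates in $s$,

$$|\partial_s^\alpha W_j(y,0)|\le C_\alpha r^{2d+4-|\alpha|}\quad\text{for real }|y|\le\rho.$$

Let $j\to\infty$ and then $r\to\infty$. It follows that $\partial_s^\alpha V^*(y,0)=0$ whenever $|\alpha|>2d+4$, first for small real $y$ and then for $|y|<4\rho$ by analyticity. So $V^*$ is a polynomial in $s$. It is then itself an $r$-approximate solution for every $r$, and Lemma 3.2 bounds its degree by $d+2$. ∎

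### 3.3 Algebraicity of the Gradient

We now pass from the actuated states to all states. This step is purely algebraic, and we shall need it over an arbitrary field $\mathbb K$ of characteristic zero. Let $\mathcal O=\mathbb K[[x]]$, and let $\mathcal D$ be the ring of differential operators $\sum a_\alpha\partial^\alpha$, with finitely many nonzero coefficients $a_\alpha\in\mathcal O$. Vector fields are regarded as elements of $\mathcal D$.

**Lemma 3.6.** *Let $X$ be a formal vector field such that $Xh=0$, $h\in\mathcal O$, implies $h\in\mathbb K$. Suppose that $X,\partial_{s_1},\dots,\partial_{s_m}$ and their iterated brackets span $\mathbb K^n$ at the origin. Then, for every $q\ge1$, the left ideal*

$$\mathcal I=\mathcal DX+\mathcal D\partial_{s_1}^q+\dots+\mathcal D\partial_{s_m}^q$$

*contains $\partial_{x_1},\dots,\partial_{x_n}$.*

We apply the lemma to the linearization of (2). Detecting transcendence through a derivation is a standard device of differential algebra (see, for example, Ax, 1971).

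**Theorem 3.7.** *Let $f$ and $Q$ be polynomials over $\mathbb K$, with $f(0)=0$, such that A₃ holds over $\mathbb K$. Let $V=\frac12x^TP_1x+\cdots\in\mathcal O$ solve (2), and suppose that all $\mathcal L_k$, $k\ge1$, are invertible. If $V$ is a polynomial in $s$, then every component of $V_x$ is algebraic over $\mathbb K(x)$.*

*Proof.* Let $X=f-BV_s$ be the closed-loop vector field. Its linear part is $F_cx$. If $Xh=0$ and $h$ is not constant, then the lowest nonconstant part of $h$ lies in the kernel of some $\mathcal L_k$, which is impossible.

The $\mathcal O$-module spanned by $X$, the $\partial_{s_i}$ and their iterated brackets is closed under brackets and contains $f$. By A₃, it has full rank at the origin. Hence Lemma 3.6 applies. Choose $q$ so that $\partial_{s_i}^qV=0$ for all $i$.

Suppose that $\partial_{x_l}V$ is transcendental over $\mathbb K(x)$. In characteristic zero, the fraction field of $\mathcal O$ then has a derivation $\delta$ that vanishes on $\mathbb K(x)$ and satisfies $\delta(\partial_{x_l}V)=1$. We do not require $\delta$ to commute with the partial derivatives. Define a left $\mathcal O$-linear map on $\mathcal D$ by

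$$\ell\Big(\sum a_\alpha\partial^\alpha\Big)=\sum a_\alpha\,\delta(\partial^\alpha V).$$

For every multi-index $\beta$, we have $\ell(\partial^\beta\partial_{s_i}^q)=\delta(0)=0$.

Next, expand $\partial^\beta\mathcal H[V]=0$ by the Leibniz rule and apply $\delta$. All derivatives of $f$ and $Q$ are annihilated by $\delta$, and the two factors in $\frac12V_s^TV_s$ contribute equally. Therefore

$$0=\sum_{i=1}^n\sum_{\alpha\le\beta}\binom\beta\alpha(\partial^{\beta-\alpha}X_i)\,\delta(\partial^\alpha\partial_{x_i}V)=\ell(\partial^\beta\circ X).$$

The operators $\partial^\beta\circ X$ and $\partial^\beta\partial_{s_i}^q$ span $\mathcal I$ over $\mathcal O$, so $\ell$ vanishes on $\mathcal I$. By Lemma 3.6, $\partial_{x_l}\in\mathcal I$. This contradicts $\ell(\partial_{x_l})=1$. ∎

## 4 Convergence Analysis and Closed-Loop Cost

### 4.1 Global Convergence and Termination

**Theorem 4.1.** *For all $n$ and $D$ there is an integer $N_0=N_0(n,D)$ with the following property. If (1) satisfies A₁-A₃, and $f$ and $Q$ have total degree at most $D$, then the following are equivalent:*

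*i) $r_\upsilon=\infty$ for a set of directions of positive measure;*

*ii) the series has the gap property (G);*

*iii) the series terminates;*

*iv) $u^*=u_{N_0}$.*

*In that case, $V^*$ has degree at most $d+2$ in the actuated states and $V_x^*$ is rational. In particular, under A₁-A₃, if $V^*$ extends to an entire function, then it is a polynomial.*

*Proof.* Clearly iv) implies i), and iii) implies ii).

*i) ⇒ ii).* We have $|u^{[k]}(x)|^{1/k}\to0$ on a subset of $\mathbb B_1$ of positive measure. By Egorov's theorem, the convergence is uniform on a smaller set of positive measure. Inequality 5) gives $\|u^{[k]}\|^{1/k}\to0$, which implies (G).

*ii) ⇒ iii).* By Theorems 3.5 and 3.7, each component $h$ of $u^*$ satisfies a relation

$$\sum_{l=0}^qA_l(x)h^l=0,\qquad q\ge1,\quad A_q\not\equiv0, \tag{5}$$

where the $A_l$ are polynomials of degree at most some $p$. Let $h_j$ be the corresponding component of $u_{k_j}$. The polynomial $E_j=\sum_lA_lh_j^l$ has degree at most $qk_j+p$ and is $O(\epsilon_j)$ on $U$. By inequality 1) and Proposition 3.1, $E_j\to0$ locally uniformly on $\mathbb C^n$. Wherever $|E_j|\le1$ and $A_q\ne0$, we have

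$$|h_j|\le1+\frac{1+\sum_{l<q}|A_l|}{|A_q|}.$$

Take a real unit vector $\upsilon$ with $A_q(z\upsilon)\not\equiv0$. For each large $r$, and then all large $j$, we get $|h_j(z\upsilon)|\le Cr^p$ on $|z|=r$, where $C$ is independent of $r$ and $j$. Cauchy's estimate gives $|h^{[k]}(\upsilon)|\le Cr^{p-k}$, so $h^{[k]}(\upsilon)=0$ for $k>p$. Such directions are dense, and hence $h$ is a polynomial.

*iii) ⇒ iv).* Fix $m\le n$. Regard $(f,Q,P_1)$ as a point of a finite dimensional real vector space. Let $\mathcal T$ be the set of points arising from normalized problems that satisfy A₁-A₃ and iii). We must show that $\deg u^*$ is bounded on $\mathcal T$.

Suppose it is not. By Hilbert's basis theorem, there is a minimal real algebraic set $Z$ such that $\deg u^*$ is unbounded on $\mathcal T\cap Z$. By minimality, $Z$ is irreducible and $\mathcal T\cap Z$ is Zariski dense in $Z$. Let $\mathbb R[Z]$ be its coordinate ring and $\mathbb K$ the fraction field.

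The coordinate functions define data $(f,Q,P_1)$ over $\mathbb K$. They satisfy the Riccati equation by density. Every $\det\mathcal L_k$ is nonzero in $\mathbb K$, and so is some determinant of $n$ brackets at the origin, because this is true at a point of $\mathcal T\cap Z$. The recursion thus produces a formal solution $V$ with coefficients in the ring

$$\mathbb R[Z]\big[(\det\mathcal L_k)^{-1}:k\ge1\big].$$

Evaluation at any point of $\mathcal T\cap Z$ is defined on this ring and turns $V$ into the corresponding $V^*$. By Theorem 3.5 and density, $V$ has degree at most $D+2$ in $s$.

Theorem 3.7 now gives a relation (5) over $\mathbb K$ for each component of $-V_s$. Clear denominators so that $A_l\in\mathbb R[Z][x]$, and let $p$ bound the degrees of all these polynomials in $x$. Outside a proper algebraic subset $Z'$ of $Z$, none of the leading coefficients $A_q$ evaluates to the zero polynomial. A polynomial solution of (5) has degree at most $p$, since otherwise the term $A_qh^q$ could not cancel. Hence $\deg u^*\le p$ on $\mathcal T\cap(Z\setminus Z')$. The degree is also bounded on $\mathcal T\cap Z'$ by minimality. This is a contradiction.

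It remains to prove the last assertions. The bound $d+2$ is Theorem 3.5. If $u^*$ is a polynomial, so are $B^TV_x^*=-u^*$ and $f^TV_x^*=\frac12u^{*T}u^*-Q$. By induction, the derivative of $V^*$ along every iterated bracket of $f$ and the columns of $B$ is a polynomial. Choose $n$ of these fields that are independent at the origin, and let $\Delta$ be their determinant. By Cramer's rule,

$$\Delta V_x^*\text{ is a polynomial},\qquad\Delta(0)\ne0. \tag{6}$$

Thus $V_x^*$ is rational. A rational function that is entire is a polynomial. ∎

Theorem 4.1 provides a finite certificate. If a single Taylor coefficient of $V^*$ of degree greater than $d+2$ in $s$ is nonzero, then $r^*_\upsilon\le r_\upsilon<\infty$ for almost every $\upsilon$. For quadratic dynamics and quadratic cost, one nonzero quintic term in the actuated states suffices, in any dimension. The certificate is only a sufficient condition, and the proof gives no numerical value for $N_0$.

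### 4.2 Cost of the Truncated Regulators

A divergent series can have a convergent sequence of partial sums. Moreover, a large feedback acting for a short time need not be expensive. The next theorem shows that neither possibility helps here.

**Theorem 4.2.** *Suppose that A₁-A₃ hold and the series does not terminate. There are $\kappa>0$, $r_0$ and $N_1$ such that, for every $N\ge N_1$ and $r\ge r_0$,*

$$\operatorname{vol}\{x\in\mathbb B_r:J_N(x)<r^{\kappa N}\}\le r^{-\kappa}\operatorname{vol}\mathbb B_r.$$

*Proof.* By Theorem 4.1, (G) fails. Take $\theta$ from Proposition 3.1 and set $\kappa=\theta/20$. Let $M=\max_{\mathbb B_r}|u_N|$. For large $N$, and for $r\ge r_0\geq 2$ with $r_0$ independent of $N$, inequality 3) gives

$$M\ge3^{-N}(\theta r)^{\theta N}\ge r^{10\kappa N}.$$

Put

$$a=Mr^{-2\kappa N}\ge r^{8\kappa N},\qquad b=\frac{r^{-2\kappa N}}{2N^2}.$$

By inequality 5), the set where $|u_N|\le a$ occupies at most the fraction $4nr^{-2\kappa}$ of $\mathbb B_r$. The points within distance $b$ of the boundary occupy at most the fraction $nr^{-2\kappa}$. Enlarge $r_0$ so that the sum of these fractions is at most $r^{-\kappa}$.

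Let $x\in\mathbb B_r$ belong to neither set. By inequality 4), $|u_N|\ge a/2$ on the ball of radius $b$ about $x$. Since $f$ is a fixed polynomial, we can choose $N_1$ independent of $r$ so that $|f|\le a/2$ on $\mathbb B_r$. In the small ball, the closed-loop trajectory therefore satisfies $|\dot x|\le c|u_N|$, where $c$ is one plus the norm of $B$.

If the trajectory never leaves the small ball, its cost is infinite. Otherwise, let $T$ be its first exit time. Then

$$J_N(x)\ge\frac a4\int_0^T|u_N|\,dt\ge\frac{ab}{4c}\ge\frac{r^{6\kappa N}}{8cN^2}\ge r^{\kappa N},$$

after one more enlargement of $N_1$, again independent of $r\geq2$. ∎

By Fatou's lemma, along any sequence of orders tending to infinity, the cost stays bounded on at most the fraction $r^{-\kappa}$ of $\mathbb B_r$. The theorem concerns cost only. It does not exclude that some high order regulators stabilize distant states at a very large cost.

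### 4.3 Quartic Weights and Input Saturation

The next two propositions allow the dynamics $\dot x=f(x)+g(x)u$, where $f$, $g$ and $Q$ are real entire functions and $f(0)=0$. The first shows that global convergence is exceptional for each fixed plant with a controllable linearization. Its part i) uses polynomial dependence on a parameter in the manner of Pérez-Marco (2003).

**Proposition 4.3.** *Let the input cost be quadratic, let A₂ hold, and let $(F_1,g(0))$ be controllable. Consider the state costs $Q+\lambda(x^Tx)^2$, $\lambda\ge0$.*

*i) For almost every $\lambda$, $V^*$ does not extend to an entire function.*

*ii) If $g=B$ and A₁ holds, the series of $u^*$ terminates for only finitely many $\lambda$. Theorem 4.2 applies to all other $\lambda$.*

Sadegh and Almubarak (2020) enforce $|u_i|\le\bar u$ through the input penalty of Lyshevski (1998). It leads to $u_i^*=-\bar u\tanh(v_i/\bar u)$, where $v=g^TV_x^*$, and to the HJB equation

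$$f^TV_x^*+Q=\bar u^2\sum_{i=1}^m\ln\cosh(v_i/\bar u). \tag{7}$$

For this penalty, the Riccati equation alone gives an outer bound on the ROC.

**Proposition 4.4.** *Let A₂ hold with $R_1=I$, and let $(F_1,g(0))$ be stabilizable. Let $V^*$ be the stabilizing analytic solution of (7), and let $K_i$ be the rows of the linear gain $g(0)^TP_1$. Then every $x\in\mathrm{ROC}(V^*)$ satisfies*

$$\max_i|K_ix|\le\Lambda\bar u,\qquad\Lambda=\frac{\Gamma(1/4)^4}{4\pi^2}<4.38.$$

## 5 Examples

### 5.1 Van der Pol Oscillator

Consider

$$\dot y=s,\qquad\dot s=-y+(1-y^2)s+u,$$

with any positive definite cost $Q=\frac12(q_1y^2+2q_2ys+q_3s^2)$. Assumptions A₁-A₃ hold with $d=1$. If the series terminated, Theorem 4.1 would give $V^*=\sum_{i=0}^3c_i(y)s^i$ with polynomials $c_1,c_2,c_3$.

The coefficient of $s^4$ in (2) gives $c_3'=\frac92c_3^2$, so $c_3=0$. The coefficient of $s^3$ then shows that $c_2$ is constant. The coefficients of $s^0$ and $s^2$ give

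$$(c_1+y)^2=(1+q_1)y^2,\qquad c_1'+2(1-y^2)c_2-2c_2^2+\tfrac12q_3=0.$$

The first equation makes $c_1$ linear, and the second then forces $c_2=0$. This contradicts $P_1>0$. Hence, for every such cost, the radius of convergence is finite in almost every direction and Theorem 4.2 applies.

### 5.2 Systems That Violate the Assumptions

The problem

$$\dot y=-y,\qquad\dot s=y-y^2s+u,\qquad Q=\tfrac12(y^2+s^2)+y^2s^2$$

satisfies A₁ and A₂ but not A₃. Substitution in (2) shows that $V^*=\frac12s^2+c_1(y)s+c_0(y)$, where

$$c_1=\frac{1-e^{-y^2/2}}{y},\qquad c_0'=c_1+\frac y2-\frac{c_1^2}{2y},\qquad c_0(0)=0.$$

Both closed-loop eigenvalues equal $-1$. The feedback $u^*=-s-c_1(y)$ is entire and is not a polynomial. Thus A₃ cannot be dropped from Theorem 4.1.

The stabilizing property is also essential. The system $\dot y=s^2$, $\dot s=u$ satisfies A₃, but its linearization is not stabilizable. With $Q=s^6/8$, equation (2) has the real entire solution $e^{2y}+s^2e^y+s^4/8$, whose gradient is transcendental.

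### 5.3 Constrained F-8 Model

Sadegh and Almubarak (2020) treat a control-affine F-8 model with $\bar u=0.2$. The linear part of their controller, to the reported precision, is $-0.053x_1+0.5x_2+0.521x_3$. Up to this rounding, Proposition 4.4 places the ROC of the constrained value function inside the slab

$$|-0.053x_1+0.5x_2+0.521x_3|\le0.876.$$

The bound requires no higher order coefficient. It remains valid under any entire modification of the nonlinear terms of the model.

## 6 Conclusion

For polynomial regulator problems with additive control that satisfy A₁-A₃, Al'brekht's recursion either produces the exact local optimal feedback in a bounded number of steps, or has a finite radius of convergence in almost every direction. In the second case, all sufficiently high truncations are exponentially expensive on most of every sufficiently large ball. This holds however smooth the value function is on the real state space. Global performance must then be sought by some means other than raising the order, such as re-expansion at other points or resummation.

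Two questions remain open. The first is to find an explicit value of $N_0(n,D)$. The second is whether Theorem 4.1 holds for polynomial state-dependent input matrices. For that class, with quadratic input cost, we have proved only the generic statement in Proposition 4.3.

## Appendix A. Proof of Proposition 3.1

i) Choose $U$ of radius at most one such that $V^*$ and $u^*$ are holomorphic and bounded on the ball of twice that radius. Cauchy's estimate gives $|u^{[k]}|\le C2^{-k}$ on $U$. Together with inequality 2), this gives, for large $j$,

$$\epsilon_j\le\sum_{k>k_j}(2\delta_j)^k+C2^{-N_j}.$$

The claim follows from $\delta_j\to0$, $k_j\to\infty$ and $N_j/k_j\to\infty$.

ii) Suppose that the conclusion fails for $\theta=1/j$, for every $j\ge2$. Then there are $N_j\ge j^2$ with $\|u^{[k]}\|<j^{-k}$ for $N_j/j<k\le N_j$. So (G) holds with $k_j=\lfloor N_j/j\rfloor$ and $\delta_j=1/j$. ∎

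## Appendix B. Proofs of Lemmas 3.2-3.4

*Proof of Lemma 3.2.* On $\{|y|\le3\rho,\ |s|\le2r\}$ we have $|f|\le C_1r^d$ and $|Q|\le C_1r^{2d+2}$. Let $T=\rho/(2C_1r^d)$. For $|t|\le T$, set $s(t)=(1-|t|/T)s$ and solve $\dot y=f^y(y,s(t))$ with the given value of $y$ at $t=0$. The solution stays within $\rho/2$ of that value.

This is a trajectory of the system with input $u=\dot s-f^s$, and $|u|\le Cr^{d+1}$. By (3), $\frac{d}{dt}W\ge-Cr^{2d+2}$ along it. At $t=\pm T$ we have $s(t)=0$, so $|W|\le1$ there. Integration over $[0,T]$ gives $W(y,s)\le Cr^{d+2}$. Integration over $[-T,0]$ gives $W(y,s)\ge-Cr^{d+2}$. ∎

*Proof of Lemma 3.3.* Fix $L>\beta+\sqrt\gamma$, and let $s_0$ maximize $|w|-L\nu$ on $\Omega$. We claim that $s_0$ is real.

Choose $c\in\mathbb C$ with $|c|=1$ and $cw(s_0)=|w(s_0)|$. Then $s_0$ also maximizes $h-L\nu$ on $\Omega$, where $h=\operatorname{Re}(cw)$. The constraint $\nu\le r$ is convex and strictly feasible. The first order optimality condition therefore shows that the real gradient of $h$ at $s_0$ is $\lambda(\xi,\xi')$, where $\lambda\ge L$ and $(\xi,\xi')$ is a subgradient of $\nu$ at $s_0$.

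If $\operatorname{Im}s_0\ne0$, then $|\xi|\le1$ and $|\xi'|=2$. By the Cauchy-Riemann equations, $cw_s(s_0)=\lambda(\xi-i\xi')$. Consequently, at $s_0$,

$$|w_s^Tw_s|\ge\lambda^2(|\xi'|^2-|\xi|^2)\ge3\lambda^2,\qquad|w_s|\le3\lambda.$$

The hypothesis gives $\lambda^2\le\beta\lambda+\gamma$, so $\lambda\le\beta+\sqrt\gamma<L$. This contradiction proves the claim.

It follows that $|w|\le|w(s_0)|+Lr$ on $\Omega$, with $s_0$ real. Let $L$ decrease to $\beta+\sqrt\gamma$. ∎

*Proof of Lemma 3.4.* On the unit disc, define $\varphi(\zeta)=\tanh(\frac14\operatorname{artanh}\zeta)$. Its values have the form

$$\varphi=\frac{\sinh a+i\sin b}{\cosh a+\cos b},\qquad a\in\mathbb R,\quad|b|<\pi/8.$$

Since $2\tan(\pi/8)<1$, we have $|\operatorname{Re}\varphi|+2|\operatorname{Im}\varphi|<1$. Because $\nu(is)\le2\nu(s)$, it follows that $\nu(\varphi s)\le\nu(s)$. Schwarz's lemma also gives $|\varphi(\zeta)|\le|\zeta|$.

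Put $t'=t+\eta$, and define $\zeta_0\in(0,1)$ by $\varphi(\zeta_0)=t/t'$. Then

$$1-\zeta_0\ge\frac{1-\zeta_0}{1+\zeta_0}=\Big(\frac{\eta}{t+t'}\Big)^4\ge(\eta/4)^4.$$

Fix $(y,s)\in D_t$ and a coordinate vector $\mathbf e$ in the $y$-space. For $|z|\le\eta\rho$ and $|\zeta|<1$, expand

$$W\big(y+z\mathbf e,\ \varphi(\zeta)\,t's/t\big)=\sum_{k\ge0}\chi_k(z)\zeta^k.$$

For real $z$ the argument of $W$ lies in $D_{t'}$, so $|\chi_k(z)|\le\mu(t')$. For complex $z$ and $|\zeta|=\rho/r$, both components of the argument have norm at most $2\rho$, so $|W|\le1$. Hence

$$|\chi_k(z)|\le(r/\rho)^k\le\mu(t')e^{T_k},\qquad T_k=(k+1)r/\rho\ge1.$$

Apply the two constants theorem in the upper and lower halves of the disc $|z|<\eta\rho$. The harmonic measure of the circular arc is $\frac4\pi|\operatorname{Im}\operatorname{artanh}(z/(\eta\rho))|$, which is at most $2|z|/(\eta\rho)$ when $|z|\le\eta\rho/2$. Therefore $|\chi_k|\le e\,\mu(t')$ on $|z|\le\eta\rho/(2T_k)$. By Cauchy's estimate,

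$$|\chi_k'(0)|\le C(k+1)r\eta^{-1}\mu(t').$$

Finally,

$$|\mathbf e^TW_y(y,s)|=\Big|\sum_k\chi_k'(0)\zeta_0^k\Big|\le\frac{Cr\mu(t')}{\eta(1-\zeta_0)^2}\le Cr\eta^{-9}\mu(t').\qquad∎$$

## Appendix C. Proof of Lemma 3.6

We use two published results.

*(a) Gabber (1981).* Let a filtered ring have an associated graded ring that is a commutative Noetherian $\mathbb Q$-algebra. For a finitely generated module with a good filtration, the radical of the annihilator of the associated graded module is closed under the Poisson bracket.

*(b) Katz (1970, Proposition 8.9).* In characteristic zero, a finitely generated $\mathbb K[[x]]$-module with an integrable connection has a basis of elements annihilated by all $\partial_{x_i}$.

Filter $\mathcal D$ by order. Its associated graded ring is $\mathcal O[\xi_1,\dots,\xi_n]$. The graded module of $\mathcal D/\mathcal I$ is the quotient of this ring by the ideal of principal symbols of $\mathcal I$. Let $\mathcal J$ be the radical of that ideal.

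The ideal $\mathcal J$ contains the symbols of $X$ and of each $\partial_{s_i}$. The Poisson bracket of the symbols of two vector fields is the symbol of their Lie bracket. By (a), $\mathcal J$ therefore contains the symbols of all iterated brackets. Some $n$ of these fields form a matrix that is invertible at the origin, hence invertible over $\mathcal O$. Thus $\xi_1,\dots,\xi_n\in\mathcal J$.

It follows that every monomial $\xi^\alpha$ of sufficiently high degree is the principal symbol of an element of $\mathcal I$. By induction on the order, $\mathcal D/\mathcal I$ is finitely generated over $\mathcal O$. The action of the $\partial_{x_i}$ is an integrable connection on it. By (b), it has a basis $e_1,\dots,e_p$ with $\partial_{x_i}e_l=0$.

Write the class of the identity operator as $[1]=\sum_lh_le_l$. Since $X\in\mathcal I$, we have $0=X[1]=\sum_l(Xh_l)e_l$. Hence every $h_l$ is constant. Therefore $\partial_{x_i}[1]=0$, which means that $\partial_{x_i}\in\mathcal I$. ∎

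## Appendix D. Proof of Proposition 4.3

Normalize $R_1=I$. The matrices $P_1$ and $F_c$ do not depend on $\lambda$. The recursion therefore defines a formal solution $V_\lambda$ for every real $\lambda$. By induction, $V_\lambda^{[k]}$ is a polynomial in $\lambda$ of degree at most $k-2$, because the products in the equation of degree $k$ involve $V_\lambda^{[i]}$ and $V_\lambda^{[j]}$ with $i+j-2\le k$.

We first show that the series $V_\lambda$, $\lambda\in\mathbb R$, cannot all define analytic functions on one common ball. Controllability of the linearization provides a nonconstant trajectory inside that ball from the origin back to the origin, with bounded input on some interval $[0,T]$. Identity (3) holds with $g^TW_x$ in place of $W_s$. Integrating it for $W=V_\lambda$ would give

$$0\le\int_0^T\big(Q+\tfrac12|u|^2\big)dt+\lambda\int_0^T|x|^4dt$$

for every real $\lambda$. This is false as $\lambda\to-\infty$.

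i) Suppose that $\|V_\lambda^{[k]}\|^{1/k}\to0$ for a set of $\lambda$ of positive measure. By Egorov's theorem, the convergence is uniform on a bounded set of positive measure. Inequality 5), applied in the variable $\lambda$, extends it to every real $\lambda$. By inequality 2), every $V_\lambda$ is then entire, which we have just excluded.

ii) Suppose that the series terminates for infinitely many $\lambda\ge0$. By Theorem 4.1, it does so by a common order $N_0$. The feedback coefficients of higher order are polynomials in $\lambda$ with infinitely many zeros, so they vanish for all real $\lambda$. The derivation of (6) is valid for formal series, and $\Delta$ depends only on $f$ and $B$. Hence every $V_\lambda$ converges on a fixed complex ball on which $\Delta\ne0$. This was also excluded. ∎

## Appendix E. Proof of Proposition 4.4

We use the sharp form of Landau's theorem (Hempel, 1979). If $w$ is holomorphic on $|z|<r$ and omits the values $0$ and $1$, then

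$$r|w'(0)|\le2|w(0)|\big(\big|\ln|w(0)|\big|+\Lambda\big).$$

Let $0<r<r_\upsilon^*$. Then $V_x^*(z\upsilon)$ and $v(z)=g(z\upsilon)^TV_x^*(z\upsilon)$ are holomorphic on $|z|<r$. By (7) and the identity theorem,

$$\prod_{i=1}^m\cosh(v_i/\bar u)=\exp\big((f^TV_x^*+Q)/\bar u^2\big)$$

on this disc. Thus no factor on the left vanishes, and $w=-\exp(2v_i/\bar u)$ omits $0$ and $1$. Since $w(0)=-1$ and $|w'(0)|=2|K_i\upsilon|/\bar u$, Landau's theorem gives $r|K_i\upsilon|\le\Lambda\bar u$. ∎

## References

E. G. Al'brekht. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.*, 25:1254-1266, 1961.

H. Almubarak, N. Sadegh, and D. G. Taylor. Infinite horizon nonlinear quadratic cost regulator. In *American Control Conference*, pages 5570-5575, 2019.

J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252-268, 1971.

J. Borggaard and L. Zietsman. On approximating polynomial-quadratic regulator problems. *IFAC-PapersOnLine*, 54(9):329-334, 2021.

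Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345-356, 1973.

D.-C. Chang and B. Q. Li. Description of entire solutions of eiconal type equations. *Canad. Math. Bull.*, 55:249-259, 2012.

N. A. Corbin and B. Kramer. Computing solutions to the polynomial-polynomial regulator problem. arXiv:2410.22291, 2024.

N. A. Corbin and B. Kramer. Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator. arXiv:2610.15942, 2026.

P. J. Elias, Q. Sun, and N. Motee. From Hamilton-Jacobi-Bellman to Riccati via Carleman: The scalar case. arXiv:2610.04873, 2026.

O. Gabber. The integrability of the characteristic variety. *Amer. J. Math.*, 103:445-468, 1981.

Q. Han and J. Liu. Entire solutions of three-dimensional complex eikonal equations and beyond. arXiv:2612.47873, 2027.

J. A. Hempel. The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky. *J. London Math. Soc.*, 20:435-445, 1979.

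N. M. Katz. Nilpotent connections and the monodromy theorem: Applications of a result of Turrittin. *Publ. Math. IHÉS*, 39:175-232, 1970.

D. Khavinson. A note on entire solutions of the eiconal equation. *Amer. Math. Monthly*, 102:159-161, 1995.

B. Q. Li. Entire solutions of eiconal type equations. *Arch. Math.*, 89:350-357, 2007.

D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control*, 7:75-100, 1969.

S. E. Lyshevski. Optimal control of nonlinear continuous-time systems: Design of bounded controllers via generalized nonquadratic functionals. In *American Control Conference*, pages 205-209, 1998.

C. Navasca and A. J. Krener. Patchy solutions of Hamilton-Jacobi-Bellman partial differential equations. In *Modeling, Estimation and Control*, pages 251-270. Springer, 2007.

R. Pérez-Marco. Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.*, 157:557-574, 2003.

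N. Sadegh and H. Almubarak. Recursive analytic solution of nonlinear optimal regulators. arXiv:2006.15685, 2020.

J. Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.*, 22:145-171, 1969.

T. Yoshida and K. A. Loparo. Quadratic regulatory theory for analytic non-linear systems with additive controls. *Automatica*, 25:531-544, 1989.

M. Zerner. Domaines d'holomorphie des fonctions vérifiant une équation aux dérivées partielles. *C. R. Acad. Sci. Paris Sér. A*, 272:1646-1648, 1971.
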